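# Choice Probabilities Reveal One Cut of a Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Random Utility Model is a distribution over rankings of $n$ items. A user draws a ranking and, when offered a subset of the items, selects the one ranked highest. It is known that the choice probabilities of all the subsets do not determine the distribution. We ask how closely they determine it, when the error is the cost of transporting the estimated rankings to the true ones.

We find the asymptotically optimal worst-case error for every loss that depends continuously on the scatter plot of two rankings. An optimal algorithm fixes one position in advance, learns the distribution of the set of items ranked above that position, and ignores everything else. For the normalized Kendall distance the optimal error tends to $1/4$, and for the normalized footrule distance it tends to $1/6$. In both cases this is half the error achievable with no data. The lower bound holds even when the number of rankings in the support does not grow with $n$. We also show that if each user makes $r=o(n)$ choices, then the optimal Kendall error is $\Theta(1/r)$, and that exact recovery of every model requires precisely $\lfloor n/2\rfloor$ choices per user.

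## 1 Introduction

A *Random Utility Model* (RUM) describes a population of users by a distribution $D$ over the rankings of $n$ items. Each user selects from an offered set $T$ the item that she ranks highest. Chierichetti, Kumar, and Tomkins [7] studied algorithms with access to a MAX-DIST oracle, which returns the exact distribution $D_T$ of this selection. Their goal was to predict $D_T$ for sets that had not been queried.

Their paper ends by observing that $D$ itself cannot be recovered. The uniform distribution on the rankings $(1,2,3,4,\ldots)$ and $(2,1,4,3,\ldots)$ has the same oracle as the uniform distribution on $(2,1,3,4,\ldots)$ and $(1,2,4,3,\ldots)$. These two distributions are at total variation distance 1. As descriptions of a population, however, they are almost the same: an analyst who confuses them misorders one of the $\binom n2$ pairs of items for each user. This suggests the following question.

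> *If near misses are given credit, how accurately do the choice probabilities determine the rankings of a population?*

**Measuring the error.** We let an algorithm make any number of queries and output a distribution $\hat D$ over rankings. We then match $\hat D$ to $D$ in the best possible way and charge the average loss between matched rankings. The main example of a loss is the Kendall distance, the fraction of pairs of items that two rankings order differently. With no queries the optimal worst-case error is $1/2$. Replacing the four items in the example above by four blocks of $n/4$ items shows that the error is at least about $1/16$, whatever the number of queries.

One algorithm is easy to describe. The oracle determines the distribution of the set formed by a user's top $\lfloor n/2\rfloor$ items. We can draw this set, place it first, and shuffle the two halves. This has Kendall error at most $1/4$. It also looks wasteful, since the oracle supplies the same information for a cut at *every* position, together with the item that follows the cut. One would hope to combine these cuts into a better estimate. We show that in the worst case this is impossible.

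### 1.1 Our contributions

**A general lower bound.** In Section 3 we construct, for every $\epsilon>0$ and all large $n$, a family of RUMs with identical choice probabilities and the following property. Fix any ranking $\sigma$. For all but an $\epsilon$ fraction of the RUMs in the family, *every* ranking in the support looks, from the viewpoint of $\sigma$, as if it had been cut at one position and shuffled on both sides. The support size of these RUMs depends only on $\epsilon$, so their oracles can be learned exactly with $O(n)$ queries by the algorithm of [7].

**The optimal error for every continuous loss.** In Section 4 we give a matching algorithm. Let $L$ be any continuous function of the scatter plot of two rankings. We show that the optimal error converges to the infimum of $L$ over the scatter plots that a single cut can produce. This value is $1/4$ for the Kendall distance and $1/6$ for the footrule distance. We also obtain two RUMs with the same oracle in which each user of the first disagrees with each user of the second on at least a $1/4-\epsilon$ fraction of the pairs.

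**Repeated choices.** In Section 5 we let the algorithm observe $r$ choices of the same user. For $r=o(n)$, the optimal Kendall error lies between $(2e^{-2}-o(1))/(r+1)$ and $1/(2(r+1))$. The upper bound is achieved by a RUM that reproduces all the observed probabilities. The error is zero if and only if $r\ge\lfloor n/2\rfloor$. For $r\geq2$ we do not determine the leading constant.

### 1.2 Related work

The information contained in the choice probabilities was described by Block and Marschak [2] and Falmagne [10]. Fiorini [12] interpreted it as a flow in the lattice of subsets, whose path decompositions are the RUMs consistent with the data. We use this viewpoint throughout. The four-item example also appears in Fishburn [13].

Turansick [17] characterized the RUMs that are uniquely determined by their choice probabilities, and Chambers and Turansick [5] studied how large an identified class of rankings can be. Sparse distributions over rankings have been recovered under additional assumptions [11] and from noisy samples of entire rankings [9]. Joint choices from several sets are studied in [4]. Another line of work approximates or bounds the choice probabilities themselves [6, 7, 8, 16]. To our knowledge, the worst-case distance to which choice probabilities determine the rankings has not been considered.

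Our construction borrows two tools. The first is the mod 2 homology cover, with which Arzhantseva, Guentner, and Špakula [1] built graphs of large girth that embed coarsely in Hilbert space. The second is hashing by bit sampling, due to Indyk and Motwani [15]. We state our results in the language of permutons [14]. The support bound in Section 5 extends the linear programming argument of Broder et al. [3] for min-wise independent families.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\ldots,n\}$, with $[0]=\varnothing$, and $\mathbf S_n$ for the set of permutations of $[n]$. For $\pi\in\mathbf S_n$, the position of item $i$ is $\pi(i)$, and position 1 is the best. The item chosen from a nonempty set $T$ is $\pi^*(T)=\arg\min_{i\in T}\pi(i)$. Total variation distance is half the $\ell_1$ distance.

The *Kendall distance* $d_K(\sigma,\pi)$ is the fraction of the $\binom n2$ pairs on which $\sigma$ and $\pi$ disagree. The *footrule distance* is $d_F(\sigma,\pi)=n^{-2}\sum_i|\sigma(i)-\pi(i)|$.

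### 2.2 Query models

The *$r$-choice oracle* for $D$ takes nonempty sets $T_1,\ldots,T_r$ and returns the joint distribution of $(\pi^*(T_1),\ldots,\pi^*(T_r))$ for $\pi\sim D$. The case $r=1$ is the MAX-DIST oracle. Two distributions are *$r$-equivalent* if they have the same $r$-choice oracle.

The *cut* of $\pi$ at position $t$, denoted $C_t(\pi)$, is the pair consisting of the set of the first $t-1$ items and the item in position $t$. For $r=1$ the following is classical [2, 10].

**OBSERVATION 2.1.** *Two distributions are $r$-equivalent if and only if they induce the same law of $(C_{t_1},\ldots,C_{t_r})$ for all $t_1,\ldots,t_r\in[n]$.*

*Proof.* For $s\notin S$, let $I_{S,s}(\pi)$ indicate that $S$ is exactly the set of items ranked above $s$. For $s\in T$ we have
$$\mathbf 1[\pi^*(T)=s]=\sum_{S\subseteq[n]\setminus T}I_{S,s}(\pi),$$
and Möbius inversion gives
$$I_{S,s}(\pi)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbf 1[\pi^*([n]\setminus S')=s].$$
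Thus the indicators of choices and the indicators of cuts span the same space of functions. So do their $r$-fold products. ■

For a function $\ell$ on $\mathbf S_n\times\mathbf S_n$, let $W_\ell(\hat D,D)$ be the minimum of $\mathbb E[\ell(\sigma,\pi)]$ over all couplings of $\sigma\sim\hat D$ and $\pi\sim D$. Define
$$\operatorname{err}_{n,r}(\ell)=\inf_{\text{algorithms}}\ \sup_D\ \mathbb E\big[W_\ell(\hat D,D)\big].$$
Here an algorithm may be randomized, has unlimited access to the $r$-choice oracle, and outputs $\hat D$. We omit $r$ when $r=1$.

### 2.3 Losses and permutons

A *permuton* is the law $\mu$ of a pair $(X,Y)$ in which both $X$ and $Y$ are uniform on $[0,1]$. Its distribution function $F_\mu(x,y)=\Pr[X\le x,Y\le y]$ is 1-Lipschitz in each variable. We use the distance $\|F_\mu-F_{\mu'}\|_\infty$, under which the space of permutons is compact.

The *scatter plot* $\mu_{\sigma,\pi}$ is the permuton obtained by picking a uniform item $i$ and then a uniform point of the square
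$$\Big(\tfrac{\sigma(i)-1}{n},\tfrac{\sigma(i)}n\Big]\times\Big(\tfrac{\pi(i)-1}{n},\tfrac{\pi(i)}n\Big].$$
A *continuous loss* is a continuous real function $L$ on permutons. It is automatically bounded and uniformly continuous. We write $L(\sigma,\pi)$ for $L(\mu_{\sigma,\pi})$.

Up to an additive $O(1/n)$, the distances $d_K$ and $d_F$ are the continuous losses
$$L_K(\mu)=\Pr[(X-X')(Y-Y')<0],\qquad L_F(\mu)=\mathbb E|X-Y|,$$
where $(X',Y')$ is an independent copy of $(X,Y)$.

A permuton is *one-cut* if, for some $\tau\in(0,1)$, the variables $X$ and $Y$ are conditionally independent given $\mathbf 1[Y\le\tau]$. Equivalently, each function $F_\mu(x,\cdot)$ is affine on $[0,\tau]$ and on $[\tau,1]$. In words, the estimated position $X$ of an item carries information only about the side of $\tau$ on which its true position $Y$ lies. We set
$$L^{\rm cut}=\inf\{L(\mu):\mu\text{ is one-cut}\}.$$

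## 3 A general lower bound

In this section we prove the following.

**THEOREM 3.1.** *For every $\epsilon>0$ there are integers $q\geq 2$, $k$, and $n_0$ such that, for every $n\ge n_0$, there are distributions $D^1,\ldots,D^q$ on $\mathbf S_n$ with these properties.*

- *(i) They have the same MAX-DIST oracle, and each is supported on at most $k$ permutations.*
- *(ii) If $\sigma\in\operatorname{supp}(D^c)$ and $\pi\in\operatorname{supp}(D^{c'})$ with $c\ne c'$, then $\mu_{\sigma,\pi}$ is within $\epsilon$ of a one-cut permuton.*
- *(iii) For each $\sigma\in\mathbf S_n$, all but at most $\epsilon q$ indices $c$ satisfy the following: for every $\pi\in\operatorname{supp}(D^c)$, the scatter plot $\mu_{\sigma,\pi}$ is within $\epsilon$ of a one-cut permuton.*

Our rankings will be paths in a layered graph, and the distributions $D^c$ will be different partitions of its edges into paths. An item will be a set of vertices, and a path will rank the items in the order in which it enters them. We first arrange for nearby paths to be related only through one cut (Lemma 3.2). We then remove the correlations between distant paths (Lemma 3.3). Finally, an orthogonality argument takes us from pairs of paths to an arbitrary ranking $\sigma$.

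### 3.1 Networks and their lifts

Fix integers $m,q\ge2$. A *network* is a nonempty finite directed multigraph whose vertices are divided into levels $0,\ldots,m$. Each edge goes from one level to the next and has a label in $\mathbb Z_q$. Every vertex below level $m$ has exactly one outgoing edge of each label, and every vertex above level 0 has exactly one incoming edge of each label. Distances, components, and girth refer to the underlying undirected multigraph. In the simplest network each level is a single vertex, and the girth is 2.

A *route of color* $c\in\mathbb Z_q$ is a directed path from level 0 to level $m$ whose labels are $i,i+c,\ldots,i+(m-1)c$ for some $i$. Two facts are immediate:

- each edge lies on exactly one route of each color;
- routes of different colors do not share two consecutive edges.

Given a finite group $G$ and an element $\gamma_e\in G$ for each edge $e$, the corresponding *lift* has a vertex $(a,g)$ for each vertex $a$ and each $g\in G$. An edge $e:a\to b$ gives rise to the edges $(a,g)\to(b,\gamma_e g)$, all with the label of $e$. The lift and each of its components are networks, and routes project to routes of the same color. A non-backtracking walk projects to a non-backtracking walk. A nontrivial closed walk of this kind contains a cycle, so lifting does not decrease the girth.

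A *parity lift* of a network with edge set $E$ is one component of the lift in which $G=\mathbb Z_2^E$ and $\gamma_e$ is the $e$th unit vector. This is the cover used in [1]. We include the proof of the two properties that we need. Below, $|z|$ denotes Hamming weight.

**LEMMA 3.1.** *Let $N'$ be a parity lift of a network $N$ of girth $g$. Then $N'$ has girth at least $2g$. Moreover, if $(a,z)$ and $(a',z')$ are vertices of $N'$ with $|z+z'|<g$, then $a$ and $a'$ are at distance at most $|z+z'|$ in $N$.*

*Proof.* A cycle of $N'$ projects to a closed non-backtracking walk that uses each edge an even number of times. This walk contains a cycle of $N$ and uses each edge of that cycle at least twice. This proves the first claim.

For the second claim, project a walk from $(a,z)$ to $(a',z')$. The support of $z+z'$ is the set of edges that the projection uses an odd number of times. If $a\ne a'$, then $a$ and $a'$ are the only vertices of odd degree in this edge set, so they lie in the same component of it. If $a=a'$ there is nothing to prove. ■

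Repeated parity lifts therefore give networks of arbitrarily large girth.

### 3.2 Constructing a random item

An *up-set* of a network is a set $Z$ of vertices that contains level $m$, avoids level 0, and contains the head of every edge whose tail it contains. For a route $p$, let $U_Z(p)\in[m]$ be the level at which $p$ enters $Z$.

For $t\in[m]$, the *$t$-cells* are the nonempty sets among $\{1,\ldots,t-1\}$, $\{t\}$, and $\{t+1,\ldots,m\}$. Let $A_t$ be the operator that replaces a function on $[m]$ by its average on each $t$-cell. It is symmetric and does not increase the $\ell_1$ norm. On functions on $[m]^2$, we let it act on the first coordinate.

A distribution $\nu$ on $[m]^2$ is *$t$-shuffled* if it has uniform marginals and $A_t\nu=\nu$. For each $t$, these distributions form a convex set that contains the uniform distribution.

**LEMMA 3.2.** *For every positive integer $h$ there are a network of girth at least $h$ and a random up-set $Z$ of it such that:*

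- *$U_Z(p)$ is uniform on $[m]$ for each route $p$;*
- *if $p$ and $p'$ have different colors and their first vertices are at distance less than $h$, then the law of $(U_Z(p),U_Z(p'))$ is $t$-shuffled for some $t$.*

*Proof.* Take a network $N_0$ of girth at least $h+2m$. Let $\Omega$ be the set of all assignments $\omega$ of permutations $\omega_e\in\mathbf S_m$ to the edges of $N_0$ such that
$$\omega_e([u-1])\subseteq[u]\quad\text{whenever $e$ enters level $u$.}\tag{3.1}$$
Let $N$ be the lift of $N_0$ with $G=(\mathbf S_m)^\Omega$ and $\gamma_e=(\omega_e)_{\omega\in\Omega}$.

Pick $\omega\in\Omega$ and $j\in[m]$ independently and uniformly. Give the vertex $(a,g)$ of $N$ the value $x(a,g)=g_\omega(j)$. Along an edge lying above $e$, the value changes from $x$ to $\omega_e(x)$. Let $Z$ consist of the vertices whose value is at most their level. By (3.1), $Z$ is an up-set.

The permutations $\omega_e$ are mutually independent, and the value at any one fixed vertex is independent of all of them. Also, a connected subgraph of $N$ with fewer than $h+2m$ edges is a tree that projects injectively into $N_0$. Indeed, a path between two of its vertices with the same projection would produce a cycle of $N_0$ that is too short. The edges of such a tree therefore carry independent permutations.

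Consider an edge entering level $u$, with a permutation chosen uniformly subject to (3.1). Exactly one element of $\{u,\ldots,m\}$ is mapped into $[u]$, and each is equally likely. Similarly, exactly one element of $[u]$ has its preimage outside $[u-1]$, and each is equally likely. This gives two rules.

- *Forward.* For any given value at the tail that puts the tail outside $Z$, the head is in $Z$ with probability $1/(m-u+1)$.
- *Backward.* For any given value at the head that puts the head in $Z$, the tail is outside $Z$ with probability $1/u$.

Applying the forward rule along a route, starting at level 0, proves the first claim.

For the second claim, let $\mathcal T$ be the union of $p$, $p'$, and a shortest path between their first vertices. It has fewer than $h+2m$ edges, so it is a tree as above. The edges common to two paths in a tree are consecutive. Since $p$ and $p'$ have different colors, they share at most one edge.

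If they share an edge, call it $e$. Otherwise, deleting the edges of $p$ from $\mathcal T$ leaves $p'$ in the component of a single vertex of $p$, and we let $e$ be an edge of $p$ at that vertex. In both cases, $p'$ and $e$ remain in one component when we delete the edges of $p$ other than $e$. Let $t$ be the level that $e$ enters.

Condition on the value at the tail of $e$ and on the permutations of all the undeleted edges of $\mathcal T$. This determines $U_Z(p')$ and the values at both ends of $e$. The permutations on the deleted edges are still independent and uniform. There are three cases.

- If the tail of $e$ is in $Z$, the backward rule makes $U_Z(p)$ uniform on $\{1,\ldots,t-1\}$.
- If the head of $e$ is outside $Z$, the forward rule makes $U_Z(p)$ uniform on $\{t+1,\ldots,m\}$.
- Otherwise $U_Z(p)=t$.

In each case $U_Z(p)$ is conditionally uniform on a $t$-cell. Hence the joint law is $t$-shuffled. ■

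Lemma 3.2 says nothing about distant routes, which could rank the items almost identically. To correct this, we use independent copies of $Z$ in different regions of a parity lift and repair the result where the regions meet.

**LEMMA 3.3.** *For every $\eta\in(0,1)$ there are a network and a random up-set $Z$ of it with the following property. For every ordered pair $(p,p')$ of routes of different colors, there is $t=t(p,p')$ such that the law of $(U_Z(p),U_Z(p'))$ is within total variation distance $\eta$ of a $t$-shuffled distribution.*

*Proof.* Let $\theta=\eta/(8q^m)$, and choose $h$ with $(1-\theta)^h\le\eta/2$. Let $N$ be the network of Lemma 3.2, and let $N'$ be a parity lift of $N$. We write $\bar p$ for the projection to $N$ of a route $p$ of $N'$.

Mark each edge of $N$ independently with probability $\theta$. The *signature* of a vertex $(a,z)$ of $N'$ is the restriction of $z$ to the marked edges. For each signature $\xi$, draw an independent copy $Z_\xi$ of the up-set of Lemma 3.2. Call $(a,z)$ *active* if $a\in Z_\xi$, where $\xi$ is its signature. Let $Z$ be the set of vertices reachable from an active vertex by a directed path, possibly of length zero. Then $Z$ is an up-set of $N'$.

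For a route $p$ of $N'$, define $U^0(p)=U_{Z_\xi}(\bar p)$, where $\xi$ is the signature of the first vertex of $p$. At most $q+\cdots+q^m\le2q^m$ edges lie on directed paths that end at the last vertex of $p$. Suppose that none of them lies above a marked edge. Then every vertex from which $p$ can be reached has signature $\xi$. Since $Z_\xi$ is an up-set, a vertex of $p$ is then in $Z$ exactly when its projection is in $Z_\xi$. Therefore
$$\Pr[U_Z(p)\ne U^0(p)]\le2\theta q^m=\eta/4.$$
It remains to show that the law of $(U^0(p),U^0(p'))$ is within $\eta/2$ of a $t$-shuffled distribution.

Let $(a,z)$ and $(a',z')$ be the first vertices of $p$ and $p'$. Their signatures agree with probability $\alpha=(1-\theta)^{|z+z'|}$. The law in question is thus
$$\alpha\nu+(1-\alpha)\nu_0,$$
where $\nu$ is the joint law of the entry levels of $\bar p$ and $\bar p'$ in Lemma 3.2, and $\nu_0$ is uniform on $[m]^2$.

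If $|z+z'|\ge h$, then $\alpha\le\eta/2$, so the law is within $\eta/2$ of $\nu_0$. If $|z+z'|<h$, then $a$ and $a'$ are at distance less than $h$ by Lemma 3.1. In this case $\nu$ is $t$-shuffled for some $t$, and so is the mixture. ■

### 3.3 From items to rankings

The next lemma translates statements about levels into statements about scatter plots. The *empirical law* of a function on $[n]$ is the law of its value at a uniform item.

**LEMMA 3.4.** *Let $\pi$ and $\sigma$ list the items in nondecreasing order of $U:[n]\to[m]$ and $V:[n]\to[m]$, respectively. Suppose that the empirical laws of $U$ and of $V$ are within total variation distance $m^{-2}$ of uniform. If the empirical law $a$ of $(U,V)$ satisfies $|a-A_ta|_1\le1/m$ for some $t$, then $\mu_{\sigma,\pi}$ is within $O(1/m)$ of a one-cut permuton. The implied constant is absolute.*

*Proof.* Let $F$ be the distribution function of $\mu_{\sigma,\pi}$. For $0\le u,v\le m$, put
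$$H(v,u)=\sum_{u'\le u,\ v'\le v}(A_ta)(u',v').$$
The items with $U\le u$ form a prefix of $\pi$ whose relative size is within $m^{-2}$ of $u/m$. The same holds for $V$ and $\sigma$. Hence
$$|F(v/m,u/m)-H(v,u)|\le 2m^{-2}+m^{-1}.$$
For each $v$, the function $H(v,\cdot)$ is affine on $\{0,\ldots,t-1\}$ and on $\{t,\ldots,m\}$, with increments in $[0,2/m]$.

Set $\tau=(t-\frac12)/m$. Since $F$ is Lipschitz, each $F(x,\cdot)$ is within $O(1/m)$ of an affine function on $[0,\tau]$, and of another on $[\tau,1]$. It is therefore within $O(1/m)$ of its own piecewise linear interpolation at $0,\tau,1$. This interpolation is the distribution function of the one-cut permuton obtained by redrawing $Y$ uniformly on its side of $\tau$. ■

*Proof of Theorem 3.1.* Choose $m\ge2$ so large that $1/m$ and the error in Lemma 3.4 are both at most $\epsilon$. Set
$$J=4m^7,\qquad q=m^{J+1},\qquad \eta=\frac1{16m^6}.$$
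Take the network of Lemma 3.3, and identify its colors with $[q]$. Every color has the same number $k$ of routes, namely the number of edges entering level 1.

Give the items independent copies $Z_1,\ldots,Z_n$ of the random up-set, and write $U_p(i)=U_{Z_i}(p)$. There are finitely many pairs of routes. By the law of large numbers, for every sufficiently large $n\ge m^3$ we can fix an outcome such that:

$(*)$ For all $p,p'$ of different colors, the empirical law of $(U_p,U_{p'})$ is within total variation distance $2\eta$ of a $t(p,p')$-shuffled distribution.

In particular, the empirical law of each $U_p$ is within $2\eta\le m^{-2}$ of uniform. Let $\pi_p$ sort the items by increasing $U_p$, breaking ties in favor of the smaller item. Let $D^c$ be the law of $\pi_p$ for a uniform route $p$ of color $c$.

To prove (i), write $S(b)=\{i:b\in Z_i\}$ for each vertex $b$, and fix a nonempty set $T$. Every route $p$ has exactly one edge $b\to b'$ with $T\cap S(b)=\varnothing$ and $T\cap S(b')\neq\varnothing$. For this edge, $\pi_p^*(T)=\min(T\cap S(b'))$. The routes of color $c$ partition the edges. Hence $k\cdot D^c_T(i)$ is the number of such edges in the entire network for which this minimum equals $i$. That number does not depend on $c$.

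To prove (ii), let $a$ be the empirical law of $(U_p,U_{p'})$, and let $t=t(p,p')$. By $(*)$ we have $|a-A_ta|_1\le8\eta\le1/m$. Lemma 3.4 now applies to $\pi=\pi_p$ and $\sigma=\pi_{p'}$.

We turn to (iii). Fix $\sigma$ and let $V(i)=\lceil m\sigma(i)/n\rceil$. Since $n\ge m^3$, the empirical law of $V$ is within $m^{-2}$ of uniform. Let $a_p$ be the empirical law of $(U_p,V)$. Call a route $p$ *exceptional* if
$$|a_p-A_ta_p|_1>1/m\quad\text{for every }t\in[m].$$
By Lemma 3.4, it suffices to show that fewer than $m^J=q/m$ colors have an exceptional route.

Suppose instead that there are $m^J$ exceptional routes of distinct colors. Pick one of them, $p_1$. Among the others, keep the routes $p'$ for which $t(p_1,p')$ takes its most common value $t_1$, and repeat on the routes that were kept. Since $m^J\ge1+m+\cdots+m^{J-1}$, this produces routes $p_1,\ldots,p_J$ and levels $t_1,\ldots,t_J$ (the last arbitrary) with
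$$t(p_j,p_l)=t_j\quad\text{for all }j<l.$$

As $p_j$ is exceptional, some entry $(u_j,v_j)$ of $a_{p_j}-A_{t_j}a_{p_j}$ exceeds $m^{-3}$ in absolute value. Define a function on items by
$$f_j(i)=\pm\big(\mathbf 1_{u_j}-A_{t_j}\mathbf 1_{u_j}\big)\big(U_{p_j}(i)\big),$$
where the sign is that of this entry. Write $\langle f,g\rangle=\frac1n\sum_if(i)g(i)$. Then $|f_j|\le1$ and, by the symmetry of $A_{t_j}$,
$$\langle f_j,\mathbf 1[V=v_j]\rangle>m^{-3}.\tag{3.2}$$

The function $\mathbf 1_{u_j}-A_{t_j}\mathbf 1_{u_j}$ sums to zero on every $t_j$-cell. Under a $t_j$-shuffled distribution it is therefore orthogonal to every function of the second coordinate. By $(*)$,
$$|\langle f_j,f_l\rangle|\le4\eta\quad\text{for all }j<l.\tag{3.3}$$

Some value $v$ equals $v_j$ for at least $J/m=4m^6$ indices $j$. Let $f$ be the average of $4m^6$ of the corresponding functions $f_j$. By (3.2), the Cauchy–Schwarz inequality, and (3.3),
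$$m^{-6}<\langle f,\mathbf 1[V=v]\rangle^2\le\langle f,f\rangle\le\frac1{4m^6}+4\eta=\frac1{2m^6}.$$
This is a contradiction. ■

**COROLLARY 3.1.** *For every continuous loss $L$ and every $\delta>0$ there is a $k$ such that, for all large $n$, every algorithm with access to the MAX-DIST oracle has expected error at least $L^{\rm cut}-\delta$ on some $D$ with $|\operatorname{supp}(D)|\le k$.*

*Proof.* Choose $\epsilon$ so that $2\epsilon\|L\|_\infty\le\delta/2$, and so that $L$ differs by at most $\delta/2$ on permutons within distance $\epsilon$. By Theorem 3.1(iii), every $\sigma$ satisfies
$$\frac1q\sum_{c=1}^q\ \min_{\pi\in\operatorname{supp}(D^c)}L(\sigma,\pi)\ge L^{\rm cut}-\delta.$$
Averaging over $\sigma\sim\hat D$ gives $\frac1q\sum_cW_L(\hat D,D^c)\ge L^{\rm cut}-\delta$ for every $\hat D$. By Theorem 3.1(i), the output of the algorithm has the same law for all $c$. ■

## 4 An optimal algorithm

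We now show that each one-cut scatter plot can be achieved, whatever the unknown distribution is.

**LEMMA 4.1.** *For every one-cut permuton $\mu$ there is an algorithm, with access to the MAX-DIST oracle, whose output satisfies $W_L(\hat D,D)\le L(\mu)+o(1)$ for every continuous loss $L$, uniformly in $D$.*

*Proof.* Let $F=F_\mu$, let $\tau$ be the cut of $\mu$, and put $s=\lfloor\tau n\rfloor$. We may assume $0<s<n$. The sequence $g(j)=\lfloor nF(j/n,\tau)\rfloor$ rises from $g(0)=0$ to $g(n)=s$ in steps of 0 or 1. Let $B=\{j:g(j)>g(j-1)\}$.

By Observation 2.1, the oracle determines the law of the set $S$ of the first $s$ items. The algorithm outputs the law $\hat D$ of the following permutation $\sigma$: draw $S$, place its items in the positions $B$ in uniformly random order, and place the other items in the other positions in uniformly random order.

Couple $\sigma$ with $\pi\sim D$ by taking $S$ to be the set of the first $s$ items of $\pi$. Given $\pi$, the number of items $i$ with $\sigma(i)\le j$ and $\pi(i)\le l$ is a constant plus a hypergeometric variable. Its variance is $O(n)$, and its mean is
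$$g(j)\,\frac ls\quad\text{if }l\le s,\qquad\qquad g(j)+(j-g(j))\,\frac{l-s}{n-s}\quad\text{if }l>s.$$
Since $F(x,\cdot)$ is affine on both sides of $\tau$, this mean is $nF(j/n,l/n)+O(1)$.

Apply Chebyshev's inequality on a fixed fine grid and use the Lipschitz property between grid points. It follows that $\mu_{\sigma,\pi}$ converges to $\mu$ in probability, uniformly in $\pi$. The claim follows because $L$ is bounded and continuous. ■

If $|\operatorname{supp}(D)|\le k$, then the laws of all the cuts can be computed with $O(nk)$ queries [7, Lemma 4.1]. The algorithm is therefore efficient on the instances of Section 3. Corollary 3.1 and Lemma 4.1 together give our main result.

**THEOREM 4.1.** *For every continuous loss $L$,*
$$\lim_{n\to\infty}\operatorname{err}_n(L)=L^{\rm cut}.$$

**COROLLARY 4.1.** *As $n\to\infty$, we have $\operatorname{err}_n(d_K)\to1/4$ and $\operatorname{err}_n(d_F)\to1/6$.*

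*Proof.* Let $\mu$ be one-cut at $\tau$. Conditioned on falling on the same side of $\tau$, two independent samples of $\mu$ are discordant with probability $1/2$. Hence
$$L_K(\mu)\ge\frac{\tau^2+(1-\tau)^2}{2}\ge\frac14.$$

For the footrule, let $w(x)=\Pr[Y\le\tau\mid X=x]$, so that $0\le w\le1$ and $\int w=\tau$. Let $\alpha(x)$ and $\beta(x)$ be the mean distances from $x$ to a uniform point of $[0,\tau]$ and of $[\tau,1]$, respectively. Then $L_F(\mu)=\int\beta+\int w\,(\alpha-\beta)$. Since $\alpha-\beta$ is nondecreasing, this is minimized by $w=\mathbf 1_{[0,\tau]}$. Hence
$$L_F(\mu)\ge\frac{\tau^2+(1-\tau)^2}{3}\ge\frac16.$$

Both bounds are attained by the uniform distribution on $[0,\frac12]^2\cup[\frac12,1]^2$. ■

Combining the first of these bounds with Theorem 3.1(ii) gives a metric strengthening of [7, Lemma 6.1].

**COROLLARY 4.2.** *For every $\epsilon>0$ there is a $k$ such that, for all large $n$, there are distributions $D,D'$ on $\mathbf S_n$ with supports of size at most $k$ for which:*

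- *$D_T=D'_T$ for every nonempty $T\subseteq[n]$;*
- *$d_K(\pi,\pi')\ge1/4-\epsilon$ for all $\pi\in\operatorname{supp}(D)$ and $\pi'\in\operatorname{supp}(D')$.*

## 5 Repeated choices

Since no number of MAX-DIST queries brings the Kendall error below $1/4-o(1)$, we now allow several choices from each user.

The output of Lemma 4.1 need not have the same choice probabilities as $D$. Our next result shows that, for the Kendall distance, one can insist on this at no asymptotic cost when $r=1$. It also extends the upper bound to all $r$.

**THEOREM 5.1.** *Let $1\le r<n$ and $b=\lfloor n/(r+1)\rfloor$. Using the $r$-choice oracle, one can find a distribution $\hat D$ that is $r$-equivalent to $D$ and satisfies*
$$W_{d_K}(\hat D,D)\le\frac{b-1}{2(n-1)}\le\frac1{2(r+1)}.$$

*Proof.* Since $(r+1)b\ge n-r$, there are positions $t_1<\cdots<t_r$ that divide the other positions into $r+1$ gaps of size at most $b$. Let $C=(C_{t_1},\ldots,C_{t_r})$. The oracle determines the polytope $\mathcal D$ of the distributions that are $r$-equivalent to $D$. By Observation 2.1, $C$ has the same law $\lambda$ under all members of $\mathcal D$.

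For $D',D''\in\mathcal D$, define
$$\Phi(D',D'')=\sum_{\kappa\in\operatorname{supp}(\lambda)}\frac1{\lambda(\kappa)}\sum_{C(\sigma)=C(\pi)=\kappa}D'(\sigma)\,D''(\pi)\,d_K(\sigma,\pi).$$
This is the cost of the coupling that draws $C$ and then draws $\sigma$ and $\pi$ independently given $C$. Thus $W_{d_K}\le\Phi$. Moreover, $\Phi$ is bilinear.

Under this coupling, two items can be ordered differently only if they lie in the same gap. There are at most $n(b-1)/2$ such pairs. When $D'=D''$, each of them is ordered differently with conditional probability $2\rho(1-\rho)\le1/2$, where $\rho$ is the conditional probability of one of its two orders. By the minimax theorem,
$$\min_{D'\in\mathcal D}\max_{D''\in\mathcal D}\Phi(D',D'')=\max_{D''\in\mathcal D}\min_{D'\in\mathcal D}\Phi(D',D'')\le\max_{D''\in\mathcal D}\Phi(D'',D'')\le\frac{b-1}{2(n-1)}.$$
The algorithm outputs a minimizer of the left-hand side. ■

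A counting argument shows that this bound is tight within a factor of $e^2/4+o(1)$, which is less than 2.

**THEOREM 5.2.** *If $1\le r=o(n)$, then $\operatorname{err}_{n,r}(d_K)\ge\dfrac{2e^{-2}-o(1)}{r+1}$.*

*Proof.* A choice of positions $t_1<\cdots<t_r$ together with a value of $(C_{t_1},\ldots,C_{t_r})$ is specified by an ordered list of $r$ items and an assignment of the other items to $r+1$ gaps. By Observation 2.1, being $r$-equivalent to the uniform distribution is therefore expressed by at most $M=n^r(r+1)^{n-r}$ linear equations in nonnegative variables. A basic feasible solution $D^\circ$ has support of size at most $M$. Every relabeling of the items of $D^\circ$ is also $r$-equivalent to the uniform distribution.

Let $D$ be a uniformly random relabeling of $D^\circ$. Fix $\beta\in(0,1)$, and put $\delta=2\beta e^{-2}/(r+1)$ and $I=\lfloor\delta\binom n2\rfloor$. Counting inversion tables shows that at most $\binom{I+n}{n}$ permutations are within Kendall distance $\delta$ of a fixed $\sigma$. The probability that $\operatorname{supp}(D)$ contains one of them is at most
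$$\frac M{n!}\binom{I+n}n\le\Big(\frac n{r+1}\Big)^r\Big(e^2(r+1)\Big(\frac\delta2+\frac1n\Big)\Big)^n=e^{o(n)}(\beta+o(1))^n=o(1).$$
The output of an algorithm is independent of the relabeling, so its expected error is at least $(1-o(1))\delta$. Now let $\beta$ tend to 1. ■

Finally, we determine when the error vanishes.

**THEOREM 5.3.** *Let $1\le r<n$. The $r$-choice oracle determines every distribution on $\mathbf S_n$ if and only if $r\ge\lfloor n/2\rfloor$.*

*Proof.* If $r\ge\lfloor n/2\rfloor$, then $b=1$ in Theorem 5.1, so $\hat D=D$.

Otherwise $2(r+1)\le n$. For $y\in\{0,1\}^{r+1}$, let $\pi_y$ be obtained from the identity by swapping the items $2j-1$ and $2j$ whenever $y_j=1$. Let $D$ and $D'$ be the laws of $\pi_y$ for a uniform $y$ of even and of odd weight, respectively. Their supports are disjoint. Each cut of $\pi_y$ depends on at most one coordinate of $y$, and any $r$ coordinates are uniform under either parity. By Observation 2.1, $D$ and $D'$ are $r$-equivalent. ■

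## 6 Conclusions

We have determined how well the choice probabilities of a RUM describe its rankings in the worst case. For every continuous loss, one cut is asymptotically as useful as the entire oracle.

Several questions remain. We do not know whether Theorem 4.1 holds with $r$ choices and $r$ cuts. If it does, the limiting Kendall error is exactly $1/(2(r+1))$ for each fixed $r$. Our iterated lifts also make $k$ and $n_0$ extremely large as functions of $1/\epsilon$, so the optimal error for a moderate number of rankings is open. Lastly, Corollary 4.2 and Theorem 5.1 place the largest Kendall transport distance between two RUMs with the same oracle between $1/4-o(1)$ and $1/2$. What is its limiting value?

## References

[1] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22:22–36, 2012.

[2] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, pages 97–132. Stanford University Press, 1960.

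[3] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3):630–659, 2000.

[4] C. P. Chambers, Y. Masatlioglu, and C. Turansick. Correlated choice. *Theoretical Economics*, 19, 2024.

[5] C. P. Chambers and C. Turansick. The limits of identification in discrete choice. *Games and Economic Behavior*, 2025.

[6] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[7] F. Chierichetti, R. Kumar, and A. Tomkins. Discrete choice, permutations, and reconstruction. In *SODA*, 2018.

[8] F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. In *ICML*, 2021.

[9] A. De, R. O'Donnell, and R. Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216, 2018.

[10] J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18(1):52–72, 1978.

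[11] V. F. Farias, S. Jagabathula, and D. Shah. A data-driven approach to modeling choice. In *NIPS*, pages 504–512, 2009.

[12] S. Fiorini. A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48(1):80–82, 2004.

[13] P. C. Fishburn. Stochastic utility. In *Handbook of Utility Theory*, volume 1. Kluwer, 1998.

[14] C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. Ráth, and R. M. Sampaio. Limits of permutation sequences. *Journal of Combinatorial Theory, Series B*, 103(1):93–113, 2013.

[15] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*, pages 604–613, 1998.

[16] A. Scheid, J. Wan, G. Aridor, N. Kallus, and A. Bibaut. Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790, 2026.

[17] C. Turansick. Identification in the random utility model. *Journal of Economic Theory*, 203:105489, 2022.
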